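# Event-Triggered Robust Cooperative Output Regulation with an Unknown Exosystem: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Qian and Liu on event-triggered cooperative output regulation with an unknown, neutrally stable exosystem. The agents are linear and minimum phase, with relative degree one and positive input gains. They communicate over an undirected graph in which every agent is reachable from the exosystem. The theorem is false as printed: the constant positive offset in its triggering threshold makes the closed-loop state, which includes the adaptive parameters, unbounded whenever some agent needs a nonconstant steady-state input. If the offset is zero, or a nonnegative integrable function of time, then the same control law gives bounded solutions, no Zeno behavior, and tracking errors that tend to zero. The proof rests on a single integral estimate. Alternatively, the constant offset can be kept if a dead zone and a leakage term are added to the adaptive laws. This gives practical regulation with inter-event times bounded away from zero.

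## 1. Introduction

In the cooperative output regulation problem (CORP), the agents of a multi-agent system (MAS) must track a reference and reject disturbances, both produced by an exosystem. Uncertain agents can be handled by a distributed internal model [2]. Unknown exosystem frequencies can be handled by making the internal model adaptive; see [3, 4] for one plant and [5] for networks.

Under event-triggered control (ETC), each input is held constant between events. Liu and Huang [6] obtained practical regulation for a known exosystem, using fixed gains and a threshold with a constant term and a decaying term. Wu et al. [7] obtained exact regulation of uncertain minimum-phase MASs with a dynamic triggering mechanism. For one plant with an unknown exosystem, asymptotic regulation was obtained in [8].

Qian and Liu [1] proposed a fully distributed ETC strategy for uncertain MASs with an unknown exosystem. Their Theorem 1 asserts boundedness of the closed-loop solution, tracking to any prescribed accuracy, and absence of Zeno behavior. Their threshold contains constant offsets $\beta_i>0$. With such offsets the boundedness assertion is false, so the literal statement cannot be proved.

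Under the assumptions of [1], recalled in Section 2, this paper makes three contributions.

First, it gives a short proof of the theorem with one correction: the offsets are zero or, more generally, integrable in time (Theorem 1). The plant class, the control law and the rest of the triggering mechanism are unchanged, and the errors converge to zero. The proof compares a quartic term with a quadratic one. It needs no Lyapunov equation, no auxiliary ideal gain, and no comparison with a static triggering mechanism.

Second, it shows that a correction is necessary whenever a steady-state input is nonconstant (Proposition 1). In that case no triggering rule makes the control law of [1] produce both a bounded solution and inter-event times bounded away from zero.

Third, it shows that the printed triggering mechanism and the positive bound on inter-event times can be retained if the adaptive laws are modified instead (Theorem 2). Theorem 1 does not depend on the second or third result.

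The tools have known origins. The strategy and the cancellation of the parameter error are those of [1]. Integrating the gain against its own derivative is the classical argument of high-gain adaptive control [9]; see [10, Section 1.1], which also shows gain drift under a bounded disturbance. Dynamic triggering is due to Girard [11], and the exponential lower bound on the trigger variable is used against Zeno behavior in [12]. Theorem 2 uses the dead zone of $\lambda$-tracking [13] and the leakage of [14]. Its proof isolates the agents with unbounded gains, as is done in [15].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_t=(\int_0^t\|x(s)\|^2ds)^{1/2}$, and $x_+=\max\{x,0\}$. The operator $\mathrm{col}$ stacks vectors. The letter $c$ denotes positive constants that may change from line to line. They may depend on the system, the design and the initial state, but not on time. Derivatives at events are right derivatives.

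## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

For $i=1,\dots,N$, agent $i$ has scalar input $u_i$, scalar output $y_i=\xi_i$, and dynamics

$$
\begin{aligned}
\dot z_i&=A_{1i}z_i+A_{2i}\xi_i+E_{0i}v,\\
\dot\xi_i&=A_{3i}z_i+A_{4i}\xi_i+E_{1i}v+b_iu_i,\qquad b_i>0.
\end{aligned}\tag{1}
$$

The exosystem is

$$
\dot v=Sv,\qquad y_0=Fv.\tag{2}
$$

The matrix $S$ depends on an unknown parameter $\sigma\in\mathbb S$, and the other coefficients depend on an unknown parameter $w\in\mathbb W$. We fix arbitrary values of both and omit them from the notation.

Label the exosystem $0$. Put $a_{ij}=1$ if agent $i$ receives $y_j$, $j\ne i$, and $a_{ij}=0$ otherwise. The tracking error and the locally measured error are

$$
e_i=y_i-y_0,\qquad e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j).
$$

In stacked form $e_v=He$, where $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$.

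**Definition 1 (Robust CORP).** Given accuracies $\varepsilon_i>0$, find a distributed ETC strategy such that, for all $w$, $\sigma$ and all initial states of (1)–(2):

1. the closed-loop state, controller variables included, exists and is bounded on $[0,\infty)$;
2. $\limsup_{t\to\infty}|e_i(t)|\le\varepsilon_i$ for every $i$.

This is the problem of [1], whose Lemma 1 and proof of Theorem 1 explicitly count the adaptive parameters among the bounded signals. The assumptions are also those of [1].

**Assumption 1.** $S$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.

**Assumption 2.** Every $A_{1i}$ is Hurwitz.

**Assumption 3.** Every agent is reachable from node $0$, and $a_{ij}=a_{ji}$ for $i,j\ge1$.

**Remark 1.** By Assumption 1, $\exp(St)$ is bounded on $\mathbb R$. By Assumption 3, $H$ is symmetric and positive definite, since

$$
e^{\mathrm T}He=\sum_{i\ge1}a_{i0}e_i^2+\tfrac12\sum_{i,j\ge1}a_{ij}(e_i-e_j)^2 .
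$$

### 2.2. Preliminaries

We use three textbook facts.

- The equation $XS=AX+C$ has a solution if $A$ and $S$ have no common eigenvalue.
- If $(M,Q)$ is a controllable single-input pair, the characteristic polynomial of $M+Q\Psi$ can be assigned freely by a real row $\Psi$.
- A uniformly continuous, integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma).

Let $l$ be at least the degree of the minimal polynomial of $S$. Take a controllable pair $M\in\mathbb R^{l\times l}$, $Q\in\mathbb R^l$ with $M$ Hurwitz. Agent $i$ runs the internal model $\dot\eta_i=M\eta_i+Qu_i$. We derive the error coordinates of [1, 2] directly.

Define $\Pi_i$, $U_i$ and $\Theta_i$ successively by

$$
\begin{aligned}
\Pi_iS&=A_{1i}\Pi_i+A_{2i}F+E_{0i},\\
b_iU_i&=FS-A_{3i}\Pi_i-A_{4i}F-E_{1i},\\
\Theta_iS&=M\Theta_i+QU_i .
\end{aligned}
$$

The signal $U_iv$ is the *steady-state input* of agent $i$. In the variables

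$$
\bar z_i=z_i-\Pi_iv,\qquad \bar\eta_i=\eta_i-\Theta_iv-b_i^{-1}Qe_i,\tag{3}
$$

substitution gives

$$
\begin{aligned}
\dot{\bar z}_i&=A_{1i}\bar z_i+A_{2i}e_i,\\
\dot{\bar\eta}_i&=M\bar\eta_i+b_i^{-1}(MQe_i-QA_{3i}\bar z_i-QA_{4i}e_i),\\
\dot e_i&=A_{3i}\bar z_i+A_{4i}e_i+b_i(u_i-U_iv).
\end{aligned}\tag{4}
$$

Choose a real row $\Psi$ such that every eigenvalue of $S$ is an eigenvalue of $M+Q\Psi$. If $Sp=\lambda p$ with $p\neq0$, then

$$
\Theta_ip=(\lambda I-M)^{-1}Q\,U_ip,\qquad
1-\Psi(\lambda I-M)^{-1}Q=\frac{\det(\lambda I-M-Q\Psi)}{\det(\lambda I-M)}=0 .
$$

Hence $\Psi\Theta_ip=U_ip$. The eigenvectors span, so $U_i=\Psi\Theta_i$, and by (3),

$$
U_iv=\Psi(\eta_i-\bar\eta_i-b_i^{-1}Qe_i).
$$

Put $\chi=\mathrm{col}(\bar z_1,\bar\eta_1,\dots,\bar z_N,\bar\eta_N)$. Since $e=H^{-1}e_v$, system (4) takes the form

$$
\dot\chi=A\chi+Be_v,\qquad \dot e_i=b_i(u_i-\Psi\eta_i+d_i),\qquad d_i=C_i\chi+D_ie_v,\tag{5}
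$$

with constant matrices. The matrix $A$ is block triangular with diagonal blocks $A_{1i}$ and $M$, so it is Hurwitz.

## 3. Main Results

Let $0=t_0^i<t_1^i<\cdots$ be the events of agent $i$. On $[t_k^i,t_{k+1}^i)$, the control law of [1] is

$$
u_i(t)=\hat\Psi_i(t_k^i)\eta_i(t_k^i)-K_i(t_k^i)e_{vi}(t_k^i),\qquad \dot\eta_i=M\eta_i+Qu_i,\tag{6}
$$

$$
\dot{\hat\Psi}_i^{\mathrm T}=-\gamma_ie_{vi}\eta_i,\qquad \dot K_i=\delta_ie_{vi}^2 .\tag{7}
$$

Put $g_i=\mathrm{col}(K_ie_{vi},\hat\Psi_i\eta_i)$, and define the sampling error $\zeta_i=\mathrm{col}(\zeta_{1i},\zeta_{2i})=g_i(t_k^i)-g_i(t)$. The triggering mechanism is

$$
f_i=\|\zeta_i\|^2-\kappa_ie_{vi}^2-\beta_i,\qquad \dot h_i=-\alpha_ih_i-f_i,\tag{8}
$$

$$
t_{k+1}^i=\inf\{t>t_k^i: f_i(t)\ge h_i(t)\}.\tag{9}
$$

The numbers $\gamma_i,\delta_i,\kappa_i,\alpha_i,K_i(0),h_i(0)$ are positive and otherwise arbitrary, and $\eta_i(0),\hat\Psi_i(0)$ are arbitrary. The *offset* $\beta_i$ may be any continuous nonnegative function on $[0,\infty)$. In [1], it is a positive constant and $\kappa_i<1$.

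With $\tilde\Psi_i=\hat\Psi_i-\Psi$, equations (5) and (6) give

$$
\dot e_i=b_i\bigl(-K_ie_{vi}+\tilde\Psi_i\eta_i+d_i+\zeta_{2i}-\zeta_{1i}\bigr).\tag{10}
$$

The closed-loop state is $(z_i,\xi_i,\eta_i,\hat\Psi_i,K_i,h_i)_{i=1}^N$. Between events it obeys a locally Lipschitz differential equation. Just after an event of agent $i$ we have $f_i\le0<h_i$ (see Step 1 below), so its next event is strictly later.

The solution is thus constructed event by event on a maximal interval $[0,T)$. If $T<\infty$, then either the state is unbounded on $[0,T)$ or infinitely many events occur there. *No Zeno behavior* means that every bounded time interval contains finitely many events.

**Lemma 1.** *Under Assumptions 1–3, consider (1)–(2) with (6)–(9), and put $\Lambda(t)=1+\sum_i\int_0^t\beta_i(s)\,ds$. Then $T=\infty$, there is no Zeno behavior, and*

$$
\|e(t)\|^2+\sum_i\|\tilde\Psi_i(t)\|^2+\|e_v\|_t^4\le c\,\Lambda(t)^{2/3}.\tag{11}
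$$

*The state is bounded on every time interval on which $\Lambda$ is bounded.*

**Proof.** We work on $[0,T)$ and write $r=\|e_v\|_t$.

*Step 1: the sampling error.* Rule (9) keeps $f_i\le h_i$. Hence $\dot h_i\ge-(\alpha_i+1)h_i$, and

$$
h_i(t)\ge h_i(0)\exp(-(\alpha_i+1)t)>0.\tag{12}
$$

Integrating (8) and dropping the term $-\alpha_ih_i$ gives

$$
h_i(t)+\|\zeta_i\|_t^2\le h_i(0)+\kappa_ir^2+\Lambda(t).\tag{13}
$$

*Step 2: the integral estimate.* Since $A$ is Hurwitz, $\exp(At)$ is both integrable and square integrable on $[0,\infty)$. Variation of constants in (5) therefore gives

$$
\|\chi(t)\|+\|\chi\|_t\le c(1+r).\tag{14}
$$

By (13) and (14), $\|d_i+\zeta_{2i}-\zeta_{1i}\|_t\le c(r+\Lambda^{1/2})$. Let

$$
W=\frac12e^{\mathrm T}He+\sum_i\frac{b_i}{2\gamma_i}\|\tilde\Psi_i\|^2 .
$$

When $W$ is differentiated along (7) and (10), the terms containing $\tilde\Psi_i\eta_i$ cancel, leaving

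$$
\dot W=-\sum_ib_iK_ie_{vi}^2+\sum_ib_ie_{vi}(d_i+\zeta_{2i}-\zeta_{1i}).\tag{15}
$$

By (7), $K_i(s)=K_i(0)+\delta_i\|e_{vi}\|_s^2$. Consequently

$$
\sum_ib_i\int_0^tK_ie_{vi}^2\,ds\ \ge\ \sum_i\frac{b_i\delta_i}{2}\|e_{vi}\|_t^4\ \ge\ ar^4,\qquad a=\frac{\min_ib_i\delta_i}{2N}.
$$

Integrate (15), and apply the Cauchy–Schwarz inequality and then Young's inequality. Since $\Lambda\ge1$,

$$
W(t)+ar^4\le W(0)+cr\,(r+\Lambda^{1/2})\le\frac a2r^4+c\Lambda^{2/3}.
$$

This is (11). Wherever $\Lambda$ is bounded, it bounds $e$, $\hat\Psi_i$, $r$ and $K_i$. Then (12)–(14) bound $h_i$ and $\chi$, and (3) bounds the remaining states.

*Step 3: the events.* Suppose that the state is bounded on $[0,T)$. Then so are the inputs and the derivatives of $\xi_i,\eta_i,\hat\Psi_i,K_i$. Hence each $g_i$ is Lipschitz there, with some constant $L$. Just before the reset at $t_{k+1}^i$ we have $f_i=h_i$, so (8) and (12) give

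$$
L^2(t_{k+1}^i-t_k^i)^2\ \ge\ \beta_i(t_{k+1}^i)+h_i(0)\exp\bigl(-(\alpha_i+1)t_{k+1}^i\bigr).\tag{16}
$$

If $T$ were finite, the state would be bounded by Step 2, and (16) would allow only finitely many events. This contradicts maximality. Thus $T=\infty$, and there is no Zeno behavior. ∎

The corrected theorem follows.

**Theorem 1.** *Let Assumptions 1–3 hold, and let each offset $\beta_i$ be continuous, nonnegative and integrable on $[0,\infty)$, for example $\beta_i\equiv0$. Then the control law (6)–(7) with the triggering mechanism (8)–(9) solves the robust CORP for all accuracies at once. For every $w$, $\sigma$ and initial state, the closed-loop state is bounded on $[0,\infty)$, there is no Zeno behavior, and $e(t)\to0$.*

**Proof.** The function $\Lambda$ is bounded. By Lemma 1, the solution is global, bounded and free of Zeno behavior, and $\|e\|^2$ is integrable. By (4), $\dot e$ is bounded. Barbalat's lemma applied to $\|e\|^2$ gives $e(t)\to0$. ∎

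**Remark 2.** No design parameter in Theorem 1 depends on $N$, on $H$, or on bounds for $\mathbb W$ and $\mathbb S$. The offsets may equal the constants of [1] on any prescribed finite horizon, provided that they are integrable afterwards.

We next show that constant positive offsets cannot be allowed in Theorem 1.

**Proposition 1.** *Let Assumptions 1–3 hold, and suppose that $U_iv(t)$ is nonconstant for some $i$. Under (6)–(7), whatever the triggering rule, no solution that is bounded on $[0,\infty)$ has the inter-event times of agent $i$ bounded away from zero. In particular, under (8)–(9) with a constant $\beta_i>0$, the closed-loop state is unbounded.*

**Proof.** Suppose that the solution is bounded and that the inter-event times of agent $i$ are at least $\tau>0$. Boundedness of all the gains $K_j$ means that $\|e_v\|^2$ is integrable. As in Theorem 1, $e\to0$, and then $\bar z_i\to0$ by (4).

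Choose $s_k\to\infty$ such that $u_i$ is constant on $[s_k,s_k+\tau)$. After passing to a subsequence, $u_i(s_k)\to u^*$ and $v(s_k)\to v^*$. Integrate the last equation of (4) over $[s_k,s_k+s]$ and let $k\to\infty$. This gives

$$
\int_0^s\bigl(u^*-U_i\exp(Sq)v^*\bigr)\,dq=0,\qquad 0\le s<\tau .
$$

Differentiating twice and using analyticity, we get $U_iS\exp(Ss)v^*=0$ for all real $s$. For each fixed $t$, Remark 1 now yields

$$
U_i\dot v(t)=U_iS\exp\bigl(S(t-s_k)\bigr)\bigl(v(s_k)-v^*\bigr)\longrightarrow0\qquad(k\to\infty).
$$

Thus $U_iv$ is constant, a contradiction.

For the last assertion, a bounded solution would have inter-event times at least $\sqrt{\beta_i}/L$ by (16). ∎

**Remark 3.** The error in [1] is in Step 2 of the proof of its Lemma 1. There a Lyapunov-like function is declared bounded because its derivative is negative whenever $\|\bar z\|^2+\|\bar\eta\|^2+\|e_v\|^2$ exceeds a constant. That function also contains the adaptive parameters, which can drift while this sum stays small.

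**Remark 4.** For the strategy exactly as printed in [1], Lemma 1 above still gives global existence and no Zeno behavior. Since $\Lambda=O(t)$, it also gives

$$
K_i(t)=O(t^{1/3}),\qquad \frac1t\int_0^t\|e(s)\|^2ds=O(t^{-2/3}).
$$

This paper does not decide whether that strategy keeps the plant states bounded or meets the pointwise requirement 2 of Definition 1. Either way, it fails requirement 1 in the situation of Proposition 1.

By Proposition 1, the positive lower bound on inter-event times claimed in the proof in [1] is in general compatible with boundedness only if the control law changes. It suffices to replace (7) by

$$
\dot{\hat\Psi}_i^{\mathrm T}=-\gamma_i\bigl(e_{vi}\eta_i+\rho_i\hat\Psi_i^{\mathrm T}\bigr),\qquad \dot K_i=\delta_i(e_{vi}^2-\theta_i^2)_+,\tag{17}
$$

where $\rho_i>0$ and $\theta_i>0$ are arbitrary.

**Theorem 2.** *Let Assumptions 1–3 hold. Apply (6) and (17), with the mechanism (8)–(9) and constant offsets $\beta_i>0$. Then every solution is global and bounded, its inter-event times have a positive lower bound (which may depend on the solution), and*

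$$
\limsup_{t\to\infty}|e_{vi}(t)|\le\theta_i,\qquad \limsup_{t\to\infty}\|e(t)\|^2\le\frac{\sum_i\theta_i^2}{\lambda_{\min}(H)^2}.\tag{18}
$$

**Proof.** Equation (10), inequality (12) and the derivation of (16) remain valid under (17).

*Step 1: all states except the gains.* Let $P>0$ solve $A^{\mathrm T}P+PA=-2I$, and put $V=W+\chi^{\mathrm T}P\chi+\sum_ih_i$. The leakage adds to (15) the term

$$
-\sum_ib_i\rho_i\tilde\Psi_i\hat\Psi_i^{\mathrm T}\le c-\frac12\sum_ib_i\rho_i\|\tilde\Psi_i\|^2 .
$$

The cross terms satisfy

$$
2\chi^{\mathrm T}PBe_v+\sum_ib_ie_{vi}(d_i+\zeta_{2i}-\zeta_{1i})\le\|\chi\|^2+\sum_i\|\zeta_i\|^2+c\|e_v\|^2,
$$

and the terms $\|\zeta_i\|^2$ cancel against $\dot h_i$. Since $e^{\mathrm T}He\le c\|e_v\|^2$, there are constants $\mu,K_0>0$ such that

$$
\dot V\le-\mu V+c+\sum_ib_i(K_0-K_i)e_{vi}^2 .
$$

The function $R=\sum_i\frac{b_i}{2\delta_i}(K_0-K_i)_+^2$ is bounded, because $K_i>0$. As $e_{vi}^2\le\theta_i^2+\dot K_i/\delta_i$, the last sum above is at most $c-\dot R$. Therefore

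$$
\frac{d}{dt}(V+R)\le-\mu(V+R)+c,
$$

and $V$ is bounded. This bounds every state except the $K_i$, and it bounds $\dot K_i$. It also bounds $\zeta_i$, because $f_i\le h_i$. As in Step 3 of Lemma 1, $T=\infty$.

*Step 2: the gains.* The gains are nondecreasing. Suppose that $J=\{i:K_i\to\infty\}$ is nonempty. Let $x=\mathrm{col}(e_{vi})_{i\in J}$, and let $H_J>0$ be the corresponding principal submatrix of $H$. By (10), Step 1 and $\dot e_v=H\dot e$,

$$
\dot x=-H_J\,\mathrm{diag}(b_iK_i)_{i\in J}\,x+\varphi,
$$

where $x$ and $\varphi$ are bounded. Hence $Y=x^{\mathrm T}H_J^{-1}x$ satisfies

$$
\dot Y\le-2\lambda_{\min}(H_J)\Bigl(\min_{i\in J}b_iK_i\Bigr)Y+c .
$$

The minimum tends to infinity, so $Y\to0$. Then $\dot K_i=0$ for all large $t$ and all $i\in J$, a contradiction.

The whole state is therefore bounded, and (16) gives $t_{k+1}^i-t_k^i\ge\sqrt{\beta_i}/L$. Finally, $(e_{vi}^2-\theta_i^2)_+=\dot K_i/\delta_i$ is Lipschitz and integrable, so it tends to zero. Together with $e=H^{-1}e_v$, this gives (18). ∎

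**Remark 5.** With $\theta_i^2=\beta_i$, the bound (18) on the squared error is at most $N\max_i\beta_i/\lambda_{\min}(H^2)$. This is no larger than the constant in [1, Remark 4]. As in [1], choosing the parameters to meet prescribed accuracies $\varepsilon_i$ requires some information on the graph. Theorem 1 requires none.

## 4. An Example

Take one agent, connected to the exosystem, with

$$
\dot z_1=-z_1,\qquad \dot\xi_1=u_1,\qquad y_0=\sin t .
$$

Assumptions 1–3 hold, and $U_1v=\cos t$. By Proposition 1, the strategy of [1] gives an unbounded closed-loop state for every admissible choice of its parameters.

This can also be seen directly. If the state were bounded, then by (16) the output $\xi_1$ would be affine on infinitely many disjoint intervals of one length $\tau>0$. The $L^2$ distance from $\sin t$ to the affine functions on $[s,s+\tau]$ is positive, continuous and periodic in $s$. It therefore has a positive minimum. It follows that

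$$
K_1(t)=K_1(0)+\delta_1\int_0^t(\xi_1(s)-\sin s)^2\,ds\longrightarrow\infty,
$$

a contradiction. With $\beta_1=0$, by contrast, Theorem 1 gives a bounded state and $\xi_1(t)-\sin t\to0$.

The four-agent simulation in [1] meets the same obstruction. There the reference is a nonzero sinusoid of frequency $2$, and agent $1$ has no disturbance input. Its characteristic polynomial $(s+1.5)(s+2)^2-1$ does not vanish at $s=\pm2\mathrm j$, so $U_1v$ is a nonzero sinusoid. That simulation adapts only one entry of $\hat\Psi_i$, which does not affect the proof of Proposition 1. Its solution therefore cannot remain bounded for all time.

## 5. Conclusions

The theorem of [1] fails as printed, because a constant triggering offset is incompatible with a bounded closed-loop state when a steady-state input varies in time. With zero or integrable offsets it holds under the original assumptions, with asymptotic tracking, and follows from the estimate (11). With constant offsets, a dead zone and leakage restore boundedness, practical tracking and a positive minimum inter-event time. The pointwise behavior of the tracking error under the unmodified strategy is left open.
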